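# Replacing Closedness by Transversality in Strong Convergence Theorems for Equilibrium and Bregman Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We work in a reflexive Banach space with a coercive, Gâteaux differentiable convex function that is bounded and totally convex on bounded sets. We give a projection algorithm for countably many monotone equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings with known constants. It converges strongly to the Bregman nearest common solution whenever a common solution exists and each mapping satisfies a transversality condition. This condition is strictly weaker than closedness. It holds for every Bregman asymptotically quasi-nonexpansive mapping whose own fixed point set has an interior point. We also show that, for mappings whose fixed point set is a translate of a given closed convex set $C$, a deterministic method can approximate the nearest fixed point without closedness if and only if $C$ has an interior point or is a hyperplane.

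## 1. Introduction

Let $E\neq\{0\}$ be a real reflexive Banach space with dual $E^*$, and let $K\subset E$ be nonempty, closed, and convex. We write $F(T)$ for the fixed point set of $T:K\to K$. The mapping $T$ is *closed* if its graph is norm closed. It is *fixed-point closed* if $y_n\to z$ and $Ty_n\to z$ imply $Tz=z$, which is a weaker requirement.

Following the hybrid method of Nakajo and Takahashi [1], Takahashi, Takeuchi, and Kubota [2] studied the shrinking projection method for a nonexpansive mapping in a Hilbert space:
$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x .
\end{aligned}\tag{1}
$$
Reich and Sabach [3] developed such methods for a Bregman distance $D_f$ in reflexive spaces.

In 2013, Wang and Kang [4] treated a bifunction $g$ and Bregman asymptotically quasi-nonexpansive mappings $T_i$ with a common sequence $k_n\to1$. In the notation of Section 2, with $\Omega=\bigcap_iF(T_i)\cap \mathrm{EP}(g)$, their scheme is
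$$
\begin{aligned}
u_{i,n}&=\operatorname{Res}^f_g(T_i^nx_n),\\
C_n&=\Big\{z\in K:\sum_{i=1}^n\alpha_{i,n}D_f(z,u_{i,n})\le D_f(z,x_n)+(k_n-1)\sup_{v\in\Omega}D_f(v,x_n)\Big\},\\
x_{n+1}&=\operatorname{proj}^f_{C_1\cap\dots\cap C_n}x,\qquad x_1=x .
\end{aligned}\tag{2}
$$
They obtained $x_n\to\operatorname{proj}^f_\Omega x$. Their hypotheses include that each $T_i$ is closed and uniformly asymptotically regular, that $\Omega$ is nonempty and bounded, and that $f$ is uniformly Fréchet differentiable on bounded sets.

Related theorems cover totally asymptotically quasi-nonexpansive mappings [5, 6], mappings in the intermediate sense [7], quasi-Lipschitz families [8], and generalized nonexpansive-type families [9]. For one quasi-nonexpansive mapping, Bauschke, Chen, and Wang [10, 11] showed that fixed-point closedness is enough, in Hilbert spaces and for Bregman distances on Euclidean spaces. To our knowledge, all these results keep some form of closedness or continuity.

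A separate line of work, due to Polyak [12], Crombez [13], Bauschke, Wang, Wang, and Xu [14], and Kolobov, Reich, and Zalas [15], uses an interior point of the solution set, in several cases with no closedness assumption. It concerns cutters in Hilbert spaces, and it finds some fixed point rather than the nearest one.

In this paper we replace closedness by a weaker condition, which we call transversality, and prove strong convergence to the nearest common solution (Theorem 6). In particular, each Bregman asymptotically quasi-nonexpansive $T_i$ may either be closed or be an arbitrary such mapping with $\operatorname{int}F(T_i)\ne\emptyset$. The algorithm need not know which case occurs, and $\Omega$ may be a single point. We do not assume asymptotic regularity, a Lipschitz condition, a common sequence $k_n$, boundedness of $\Omega$, or Fréchet differentiability. Theorem 9 determines all shapes of fixed point sets for which some deterministic method works without closedness, and our algorithm works for all of them.

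The outer iteration is the shrinking projection method of [2, 3], with a Cauchy argument as in [4, 10]. Normalized displacements are used in [12–14]. Mirror descent and resisting oracles are due to Nemirovski and Yudin [16]. What we add is a way to extract a separating direction from an arbitrary asymptotically quasi-nonexpansive orbit (Lemma 1), the use of mirror descent to choose where to cut (Lemma 3), and the classification in Theorem 9.

## 2. Preliminaries

Closed balls are denoted by $B(x,r)$. The Bregman distance of a Gâteaux differentiable convex function $f:E\to\mathbb R$ is
$$
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{3}
$$
It satisfies the three point identity
$$
D_f(w,b)=D_f(w,a)+D_f(a,b)+\langle\nabla f(a)-\nabla f(b),w-a\rangle. \tag{4}
$$
In particular, $D_f(\cdot,b)-D_f(\cdot,a)$ is continuous and affine.

**Standing assumption.** The function $f:E\to\mathbb R$ is convex, Gâteaux differentiable, bounded on bounded sets, and coercive, meaning that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is also totally convex on bounded sets: $\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0$ for every nonempty bounded $B$ and every $t>0$.

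We use the following standard consequences.

**(P1)** The function $f$ is continuous, and $\nabla f$ is bounded on bounded sets and norm-to-weak continuous [17]. Hence $D_f$ is jointly continuous and bounded on bounded sets.

**(P2)** If $\{x_n\}$ is bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$ [18]. In particular, $f$ is strictly convex and $\nabla f$ is injective.

**(P3)** The sets $\{y:D_f(y,p)\le c\}$ and $\{y:D_f(p,y)\le c\}$ are bounded. Hence, by (P2), $D_f(z,y_n)\to0$ implies $y_n\to z$.

The first set in (P3) is bounded by coercivity. For $y$ in the second set and $\|h\|\le1$, convexity gives $f(p+h)\ge f(p)-c+\langle\nabla f(y),h\rangle$. So $\|\nabla f(y)\|_*\le L$ with $L$ independent of $y$. Then $f(y)\le f(p)+L\|y-p\|$, and coercivity applies again.

Let $C\subset E$ be nonempty, closed, and convex, and let $y\in E$ and $\zeta\in E^*$. The function $\langle\zeta,\cdot\rangle+D_f(\cdot,y)$ has a unique minimizer $y^+$ on $C$. It satisfies $\langle\zeta+\nabla f(y^+)-\nabla f(y),w-y^+\rangle\ge0$ for $w\in C$. By (4),
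$$
D_f(w,y^+)+D_f(y^+,y)\le D_f(w,y)+\langle\zeta,w-y^+\rangle,\qquad w\in C. \tag{5}
$$
For $\zeta=0$, the point $y^+$ is the Bregman projection $\operatorname{proj}^f_Cy$.

For $g:K\times K\to\mathbb R$, put $\mathrm{EP}(g)=\{z\in K:g(z,y)\ge0\text{ for all }y\in K\}$. We impose the usual conditions, for all $x,y,z\in K$:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Let $0\le\varepsilon_m\to0$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. A mapping $T:K\to K$ is *Bregman totally asymptotically quasi-nonexpansive*, with data $(\{\varepsilon_m\},\psi)$, if $F(T)\ne\emptyset$ and
$$
D_f(p,T^my)\le D_f(p,y)+\varepsilon_m\psi\big(D_f(p,y)\big),\qquad p\in F(T),\ y\in K,\ m\ge1. \tag{6}
$$
The customary error term $\nu_m\varphi(D_f(p,y))+\mu_m$ is covered by $\varepsilon_m=\max\{\nu_m,\mu_m\}$ and $\psi=1+\varphi$. The choice $\psi(t)=t$, $\varepsilon_m=k_m-1$ gives the *Bregman asymptotically quasi-nonexpansive* mappings of [4]. The choice $\varepsilon_m=0$ gives the *Bregman quasi-nonexpansive* mappings. We call $T$ *uniformly asymptotically regular* if $\sup_{y\in K}\|T^{m+1}y-T^my\|\to0$.

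For the rest of this section, $T$ satisfies (6) with fixed data, and $\theta_m=\max\{\varepsilon_m,\varepsilon_{m+1}\}$. Let $\delta>0$. A pair $(a,m)$, with $a\in K$ and $m\ge1$, is *$\delta$-admissible* if
$$
T^ma\ne a\quad\text{and}\quad\theta_m\le\delta\min\{1,\|\nabla f(a)-\nabla f(T^ma)\|_*\}. \tag{7}
$$
Its *direction* is the unit vector
$$
\xi(a,m)=\frac{\nabla f(a)-\nabla f(T^ma)}{\|\nabla f(a)-\nabla f(T^ma)\|_*}. \tag{8}
$$
For such a pair, any $w\in E$, and any $M\ge0$, identity (4) shows that
$$
D_f(w,T^ma)\le D_f(w,a)+\theta_mM\quad\Longrightarrow\quad\langle\xi(a,m),w-a\rangle\le\delta M. \tag{9}
$$
Together with (6), this gives
$$
\langle\xi(a,m),p-a\rangle\le\delta\,\psi\big(D_f(p,a)\big),\qquad p\in F(T). \tag{10}
$$

We can now state the condition that replaces closedness. A point $z\in K$ is a *tangential point* of $T$ if there are $\delta_n\to0$ and $\delta_n$-admissible pairs $(a_n,m_n)$ such that
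$$
a_n\to z,\qquad T^{m_n}a_n\to z,\qquad T^{m_n+1}a_n\to z, \tag{11}
$$
$$
\langle\xi(a_n,m_n),p-z\rangle\to0\quad\text{for every }p\in F(T). \tag{12}
$$
We call $T$ **transversal** if $F(T)$ is closed and contains every tangential point. Thus displacements are allowed to vanish near a point that is not fixed, provided that their directions do not also become orthogonal to all of $F(T)-z$.

The first lemma needs no regularity of $T$.

**Lemma 1.** *Let $y\in K\setminus F(T)$ and $\delta>0$. There are $j\ge0$ and $m\ge1$ such that $a=T^jy$ satisfies $\|a-y\|\le\delta$ and $(a,m)$ is $\delta$-admissible.*

*Proof.* We first find $a=T^jy$ with $\|a-y\|\le\delta$ and $T^ma\not\to a$ as $m\to\infty$. If $T^my\not\to y$, take $a=y$. Suppose instead that $T^my\to y$. The orbit is not eventually equal to $y$, since $T^jy=T^{j+1}y=y$ would give $Ty=y$. So some $a=T^jy$ satisfies $0<\|a-y\|\le\delta$, and $T^ma\to y\ne a$.

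The orbit of $a$ is bounded by (6) and (P3). Moreover,
$$
D_f(T^ma,a)\le\langle\nabla f(a)-\nabla f(T^ma),a-T^ma\rangle .
$$
By (P2), it follows that $\|\nabla f(a)-\nabla f(T^ma)\|_*$ does not tend to $0$. Since $\theta_m\to0$, condition (7) holds for some $m$. ∎

Such a pair is found with finitely many evaluations of $T$ by testing the pairs $(j,m)$ in a fixed enumeration.

**Lemma 2.** *If $T$ is Bregman asymptotically quasi-nonexpansive, then $F(T)$ is closed. A mapping $T$ satisfying (6) is transversal in each of the following cases.*

*(a) $T$ is fixed-point closed.*

*(b) $F(T)$ is closed and has nonempty interior in $E$. In this case there are no tangential points.*

*(c) $F(T)$ is a closed hyperplane.*

*(d) $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $Ty=y+\lambda(y)(Sy-y)$. Here $\lambda:K\to(0,1]$ is an arbitrary function, and $S:K\to K$ is fixed-point closed and is a cutter, that is, $F(S)\neq\emptyset$ and $\langle p-Sy,y-Sy\rangle\le0$ for $p\in F(S)$, $y\in K$.*

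*Proof.* For the first assertion, let $p_n\in F(T)$ and $p_n\to z$. Then $D_f(p_n,Tz)\le k_1D_f(p_n,z)\to0$. Hence $D_f(z,Tz)=0$ and $Tz=z$.

In cases (a)–(d) the set $F(T)$ is closed; in (d) it equals $F(S)$. Let $z$ be a tangential point, and put $b_n=T^{m_n}a_n$ and $\xi_n=\xi(a_n,m_n)$.

(a) By (11), $b_n\to z$ and $Tb_n\to z$. So $Tz=z$.

(b) Let $B(q,\rho)\subset F(T)$ with $\rho>0$. Taking the supremum in (10) over this ball and using (P1), we get $\langle\xi_n,q-a_n\rangle+\rho\le O(\delta_n)$. But $\langle\xi_n,q-a_n\rangle\to0$ by (11) and (12), a contradiction.

(c) Write $F(T)=q+V$, where $V$ is a closed subspace of codimension one. The supremum in (10) over $q+(V\cap B(0,1))$ gives $\langle\xi_n,q-a_n\rangle+\|\xi_n|_V\|\le O(\delta_n)$. Hence $\|\xi_n|_V\|\to0$. If $z\notin F(T)$, then $E=V\oplus\mathbb R(q-z)$, and (12) forces $\|\xi_n\|_*\to0$. This is impossible.

(d) For $p\in F(S)$ we have $\langle y-Sy,y-p\rangle\ge\|y-Sy\|^2$, and therefore
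$$
\|Ty-p\|^2\le\|y-p\|^2-\|y-Sy\|\,\|y-Ty\|.
$$
Suppose $z\notin F(S)$. There are $r,c>0$ such that $\|y-Sy\|\ge c$ on $K\cap B(z,r)$. For large $n$, both $a_n$ and $b_n$ lie in $B(z,r/3)$.

Consider the steps of the orbit from $a_n$ to $b_n$ that start in $B(z,r)$. Their total length is at least $\|a_n-b_n\|$. This is clear if the orbit stays in that ball, and otherwise their total length is at least $2r/3$. Summing the displayed inequality along the orbit gives
$$
c\|a_n-b_n\|\le\|a_n-p\|^2-\|b_n-p\|^2\le2\langle a_n-b_n,a_n-p\rangle .
$$
Thus $\langle\xi_n,p-a_n\rangle\le-c/2$, contrary to (11) and (12). ∎

Next we describe how cuts are generated. Given $v\in K$ and $n\ge1$, the *$n$th probe of $T$ from $v$* is the following finite procedure. Set $y_0=v$. For $t=0,\dots,n-1$, stop if $Ty_t=y_t$. Otherwise use Lemma 1 to choose a $(1/n)$-admissible pair $(a_t,m_t)$ with $\|a_t-y_t\|\le1/n$, and put
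$$
\xi_t=\xi(a_t,m_t),\qquad y_{t+1}=\operatorname*{argmin}_{w\in K\cap B(v,1)}\Big\{\frac1n\langle\xi_t,w\rangle+D_f(w,y_t)\Big\}. \tag{13}
$$
The probe is *complete* if it performs all $n$ steps (13). Otherwise it stops at a fixed point. Every $a_t$ lies in $B(v,2)$.

For $M\ge0$, let $P(T,v,n,M)$ be the set of $z\in K$ such that, for every chosen pair,
$$
D_f(z,T^la_t)\le D_f(z,a_t)+\theta_{m_t}M,\qquad l\in\{m_t,m_t+1\}. \tag{14}
$$
This closed convex set is cut out of $K$ by at most $2n$ affine inequalities.

**Lemma 3.** *Let $M\ge0$, and let $n$ range over an infinite set of positive integers. Suppose that $v_n\in K$, $v_n\to z$, and $z\in P(T,v_n,n,M)$ for each $n$. Denote the objects of the $n$th probe by $y_{n,t},a_{n,t},m_{n,t},\xi_{n,t}$. Then:*

*(i) the points $y_{n,t}$, $a_{n,t}$, $T^{m_{n,t}}a_{n,t}$, and $T^{m_{n,t}+1}a_{n,t}$ converge to $z$, uniformly in $t$;*

*(ii) if infinitely many of the probes are complete, then $z$ is a tangential point;*

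*(iii) if $T$ is transversal, then $z\in F(T)$.*

*Proof.* (i) The points $y_{n,t}$ form a bounded set. Inequality (5) with $w=y_{n,t}$ gives $D_f(y_{n,t+1},y_{n,t})\le2/n$. By (P2),
$$
\sigma_n:=\max_t\|y_{n,t+1}-y_{n,t}\|\to0,
$$
where an empty maximum is $0$. By (14) and (9), $\langle\xi_{n,t},z-a_{n,t}\rangle\le M/n$. Hence
$$
\langle\xi_{n,t},z-y_{n,t+1}\rangle\le\frac{M+1}{n}+\sigma_n .
$$
For large $n$ we have $z\in K\cap B(v_n,1)$. Summing (5) with $w=z$ over at most $n$ steps yields
$$
\max_tD_f(z,y_{n,t})\le D_f(z,v_n)+\frac{M+1}{n}+\sigma_n\to0 .
$$
Apply (P3) along an arbitrary choice of indices $t=t(n)$. This shows that $y_{n,t}\to z$ uniformly in $t$, and so does $a_{n,t}$. Finally, (14) and (7) give
$$
D_f(z,T^la_{n,t})\le D_f(z,a_{n,t})+M/n
$$
for both exponents $l$. Now (P1) and (P3) finish the proof of (i).

(ii) Keep only the complete probes. By (10) and (i),
$$
\limsup_n\max_t\langle\xi_{n,t},p-z\rangle\le0,\qquad p\in F(T). \tag{15}
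$$
Now let $p\in K$. Choose $s\in(0,1]$ with $s\|p-z\|\le1/2$, and put $w=z+s(p-z)$. Then $w\in K\cap B(v_n,1)$ for large $n$. Summing (5) over all $n$ steps gives
$$
D_f(w,y_{n,n})-D_f(w,y_{n,0})\le s\max_t\langle\xi_{n,t},p-z\rangle+\max_t\|z-y_{n,t+1}\|.
$$
The left side and the last term tend to $0$ by (i) and (P1). Therefore
$$
\liminf_n\max_t\langle\xi_{n,t},p-z\rangle\ge0,\qquad p\in K. \tag{16}
$$

List all the $\xi_{n,t}$ as one sequence, in order of increasing $n$. This sequence lies in the unit ball of a separable closed subspace of $E^*$. By reflexivity, that ball is weakly compact and weakly metrizable. So the set $A$ of weak subsequential limits is nonempty and weakly compact. By (15), $\langle\xi,p-z\rangle\le0$ for all $\xi\in A$ and $p\in F(T)$.

Let $p_1,\dots,p_r\in F(T)$. Applying (16) to their barycenter, we find $\xi\in A$ with $\sum_j\langle\xi,p_j-z\rangle\ge0$. No term is positive, so every term is zero. Thus the weakly closed sets
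$$
\{\xi\in A:\langle\xi,p-z\rangle=0\},\qquad p\in F(T),
$$
have the finite intersection property. Hence some $\xi\in A$ vanishes on $F(T)-z$. A subsequence of directions converging weakly to this $\xi$ satisfies (12). The corresponding pairs are $(1/n)$-admissible with $n\to\infty$, and they satisfy (11) by (i).

(iii) If infinitely many probes are complete, apply (ii). Otherwise (i) shows that $z$ is a limit of fixed points, and $F(T)$ is closed. ∎

**Lemma 4.** *If $T$ is transversal, then $F(T)$ is closed and convex.*

*Proof.* Let $z$ be a convex combination of $p_1,p_2\in F(T)$. Put
$$
M=\psi\big(\sup\{D_f(p_j,a):j=1,2,\ a\in B(z,2)\}\big).
$$
By (6), the convex set $P(T,z,n,M)$ contains $p_1$ and $p_2$ for every $n$, so it contains $z$. Lemma 3(iii) with $v_n=z$ gives $z\in F(T)$. ∎

We close the section with the known properties of the resolvent.

**Lemma 5** (see [3]). *Let $g$ satisfy (C1)–(C4). For each $x\in E$ there is a unique $u=\operatorname{Res}_g^f(x)\in K$ such that*
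$$
g(u,y)+\langle\nabla f(u)-\nabla f(x),y-u\rangle\ge0,\qquad y\in K. \tag{17}
$$
*The set $\mathrm{EP}(g)$ is closed and convex, and $D_f(p,u)+D_f(u,x)\le D_f(p,x)$ for all $p\in \mathrm{EP}(g)$.*

## 3. Main Results

Fix $x\in E$ and put $K_R=\{z\in K:D_f(z,x)\le R\}$. These sets are bounded, closed, and convex. Choose $R_1>0$ with $K_{R_1}\neq\emptyset$. For each $R\ge R_1$, fix a finite number
$$
M(R)\ge\sup\{D_f(z,a):z\in K_R,\ \operatorname{dist}(a,K_R)\le2\}. \tag{18}
$$
These numbers require no information about the solution set. Finally, fix a sequence $\{i(n)\}$ of positive integers in which every positive integer occurs infinitely often.

**Theorem 6.** *Let $E$ be reflexive, let $f$ satisfy the standing assumption, and let $K\subset E$ be nonempty, closed, and convex. For each $i\ge1$, let $T_i:K\to K$ be a transversal Bregman totally asymptotically quasi-nonexpansive mapping with data $(\{\varepsilon_{i,m}\}_m,\psi_i)$, and let $g_i:K\times K\to\mathbb R$ satisfy (C1)–(C4). Put*
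$$
\Omega=\bigcap_{i\ge1}\big(F(T_i)\cap \mathrm{EP}(g_i)\big).
$$
*Starting from $D_1=K_{R_1}$, define*
$$
\begin{aligned}
x_n&=\operatorname{proj}^f_{D_n}x,\qquad u_n=\operatorname{Res}^f_{g_{i(n)}}(x_n),\\
C_n&=\big\{z\in P\big(T_{i(n)},x_n,n,\psi_{i(n)}(M(R_n))\big):D_f(z,u_n)\le D_f(z,x_n)\big\},\\
(R_{n+1},D_{n+1})&=\begin{cases}(R_n,\ D_n\cap C_n),&D_n\cap C_n\ne\emptyset,\\ (2R_n,\ K_{2R_n}),&D_n\cap C_n=\emptyset.\end{cases}
\end{aligned}\tag{19}
$$
*The scheme is well defined, and each step uses finitely many evaluations of one mapping. Moreover:*

*(i) If $\Omega\ne\emptyset$, then $\Omega$ is closed and convex, $\{R_n\}$ is eventually constant, and $x_n\to\operatorname{proj}^f_\Omega x$ strongly.*

*(ii) If $\Omega=\emptyset$, then $R_n\to\infty$.*

*(iii) If $\Omega\neq\emptyset$ and $\operatorname{int}F(T_i)\ne\emptyset$, then for all large $n$ with $i(n)=i$ the probe stops at an exact fixed point of $T_i$. These fixed points converge strongly to $\operatorname{proj}^f_\Omega x$.*

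*Proof.* Each $D_n$ is nonempty, closed, and convex by construction. Lemmas 1 and 5 show that the scheme is well defined, with finitely many evaluations in each step. By Lemmas 4 and 5, $\Omega$ is closed and convex.

We begin by showing that
$$
\Omega\cap K_{R_n}\subset D_n\subset K_{R_n},\qquad n\ge1. \tag{20}
$$
The second inclusion is immediate. Let $p\in\Omega\cap K_{R_n}$. Each point $a_t$ of the $n$th probe lies within distance $2$ of $x_n\in K_{R_n}$, so $D_f(p,a_t)\le M(R_n)$. By (6), $p$ satisfies the inequalities (14) with $M=\psi_{i(n)}(M(R_n))$. Lemma 5 gives $D_f(p,u_n)\le D_f(p,x_n)$. Hence $p\in C_n$, and (20) follows by induction.

This also shows that no doubling occurs once $K_{R_n}$ meets $\Omega$. Thus $\{R_n\}$ is eventually constant if $\Omega\ne\emptyset$.

From now on, assume only that $R_n=R$ for all $n\ge n_0$. Then $D_{n+1}=D_n\cap C_n$ for $n\geq n_0$. By (5),
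$$
D_f(x_m,x_n)\le D_f(x_m,x)-D_f(x_n,x),\qquad m\ge n\ge n_0 .
$$
So $\{D_f(x_n,x)\}_{n\ge n_0}$ is nondecreasing. It is bounded by $R$, and hence it converges. Since $K_R$ is bounded, (P2) shows that $\{x_n\}$ is a Cauchy sequence. Its limit $z$ belongs to $D_n$ and to $C_n$ for every $n\ge n_0$.

Next we show that $z\in\Omega$. Fix $i$, and let $n$ range over the indices $n\ge n_0$ with $i(n)=i$. Lemma 3(iii), with $v_n=x_n$ and $M=\psi_i(M(R))$, gives $z\in F(T_i)$.

Since $D_f(z,u_n)\le D_f(z,x_n)\to0$, (P3) gives $u_n\to z$. By (P1), $\nabla f(u_n)-\nabla f(x_n)$ tends weakly to $0$. For $y\in K$, (C2) and (17) yield
$$
g_i(y,u_n)\le\langle\nabla f(u_n)-\nabla f(x_n),y-u_n\rangle\to0 .
$$
By (C4), $g_i(y,z)\le0$ for every $y\in K$. Put $w_s=sy+(1-s)z$ for $0<s\le1$. Then
$$
0=g_i(w_s,w_s)\le s\,g_i(w_s,y)+(1-s)g_i(w_s,z)\le s\,g_i(w_s,y).
$$
So $g_i(w_s,y)\ge0$, and (C3) gives $g_i(z,y)\ge0$. Hence $z\in\Omega$. In particular, finitely many doublings imply $\Omega\ne\emptyset$, which proves (ii).

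To identify the limit, let $p^*=\operatorname{proj}^f_\Omega x$. Then $D_f(p^*,x)\le D_f(z,x)\le R$. By (20), $p^*\in D_n$ for $n\ge n_0$, so $D_f(x_n,x)\le D_f(p^*,x)$. In the limit, $D_f(z,x)\le D_f(p^*,x)$. Therefore $z=p^*$, which proves (i).

Finally, if $\operatorname{int}F(T_i)\ne\emptyset$, then $T_i$ has no tangential points by Lemma 2(b). By Lemma 3(ii), only finitely many of its probes are complete. Assertion (iii) now follows from Lemma 3(i). ∎

For the class of mappings in [4], Lemma 2 gives the following consequences. The assumptions on $E$, $f$, and $K$ remain those of Theorem 6.

**Corollary 7.** *Let each $T_i:K\to K$ be Bregman asymptotically quasi-nonexpansive, with its own sequence $k_{i,m}\to1$, and let each $g_i$ satisfy (C1)–(C4). Suppose that $\Omega\neq\emptyset$ and that, for each $i$, either $T_i$ is fixed-point closed or $\operatorname{int}F(T_i)\ne\emptyset$. Then the sequence $\{x_n\}$ of (19) converges strongly to $\operatorname{proj}^f_\Omega x$.*

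**Corollary 8.** *Let $T:K\to K$ be any Bregman asymptotically quasi-nonexpansive mapping with $\operatorname{int}F(T)\ne\emptyset$. Then $F(T)$ is closed and convex. With $T_i=T$ and $g_i=0$, every sufficiently late step of (19) produces an exact fixed point, and these points converge strongly to $\operatorname{proj}^f_{F(T)}x$.*

We now show that cases (b) and (c) of Lemma 2 give all the shapes for which closedness can be omitted.

A *deterministic method* consists of arbitrary functions $Q_j$ and $W_j$, $j\ge1$. Applied to $T:E\to E$, it produces query points and outputs
$$
q_j=Q_j(Tq_1,\dots,Tq_{j-1}),\qquad w_j=W_j(Tq_1,\dots,Tq_j).
$$
The functions may depend on $f$, on $x$, on the data in (6), and on the set $C$ below. They need not be continuous or computable.

**Theorem 9.** *Let $E$ be reflexive, let $f$ satisfy the standing assumption, and fix $x\in E$. For a nonempty closed convex set $C\subset E$, the following are equivalent.*

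*(i) $C$ has nonempty interior or is a hyperplane.*

*(ii) Every $T:E\to E$ that satisfies (6) and whose fixed point set is a translate of $C$ is transversal.*

*(iii) For each choice of data in (6), some deterministic method converges strongly to $\operatorname{proj}^f_{F(T)}x$ for every $T:E\to E$ with these data whose fixed point set is a translate of $C$.*

*(iv) Some deterministic method converges weakly to $\operatorname{proj}^f_{F(T)}x$ for every Bregman quasi-nonexpansive $T:E\to E$ whose fixed point set is a translate of $C$.*

*If $C$ is bounded, the equivalence remains true when (iv) is restricted to uniformly asymptotically regular mappings.*

*Proof.* Lemma 2 gives (i)⇒(ii). For (ii)⇒(iii), run (19) with $K=E$, $T_i=T$, and $g_i=0$. Always choose the first suitable pair in Lemma 1, and after each evaluation output the latest iterate. The implication (iii)⇒(iv) is clear.

Suppose that (i) fails, and fix a deterministic method. We construct two mappings that it cannot distinguish.

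First we find $c\in C$ and $v\in E$ such that
$$
c+v\notin C,\qquad G:=C+[0,v]\ \text{ has empty interior}. \tag{21}
$$
If $C$ is affine, its codimension is at least two, and any $c\in C$ and $v\notin C-C$ will do. If $C$ is not affine, there are $c,c'\in C$ with $2c-c'\notin C$; otherwise $C$ would contain the line through any two of its points. Take $v=c-c'$. Then $G\subset C+C-c'=2C-c'$, which has empty interior. In both cases $G$ is closed and convex, and it contains $C$ and $C+v$.

Put $h_0=x-c-v$. For every $h\in E$, the point $x+h-h_0$ lies in $C+v+h$. By (P1) and (P2), $\operatorname{proj}^f_{C+v+h}x\to x$ as $h\to h_0$. On the other hand,
$$
\operatorname{dist}(x,C+h)\ge\operatorname{dist}(c+v,C)-\|h-h_0\|,
$$
and $\operatorname{dist}(c+v,C)>0$. So there is a closed ball $B_0$ of positive radius about $h_0$ such that
$$
\operatorname{proj}^f_{C+h}x\ne\operatorname{proj}^f_{C+v+h}x,\qquad h\in B_0. \tag{22}
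$$

Next we answer the queries inductively. Suppose that $B_{j-1}$ and the first $j-1$ answers have been chosen. They determine $q_j$. The set $q_j-G$ is closed and has empty interior. Choose a closed ball $B_j\subset\operatorname{int}B_{j-1}$ that is disjoint from it and has radius in $(0,1/j]$. Put $G_j=G+B_j$.

The set $G_j$ is convex, and it is closed because $B_j$ is weakly compact. Also, $q_j\notin G_j$. We answer the query with $\operatorname{proj}^f_{G_l}q_j$, where $l\in\{1,\dots,j\}$ is the least index with $q_j\notin G_l$.

The balls $B_j$ have exactly one common point $h$, and
$$
G_{j+1}\subset\operatorname{int}G_j,\qquad\bigcap_{j\ge1}G_j=G+h .
$$
For $y\notin G+h$, let $l(y)$ be the least $l\ge1$ with $y\notin G_l$. For $e\in\{0,1\}$, define
$$
S_ey=\begin{cases}\operatorname{proj}^f_{G_{l(y)}}y,&y\notin G+h,\\[2pt] \operatorname{proj}^f_{C+ev+h}\,y,&y\in G+h.\end{cases} \tag{23}
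$$
Then $F(S_e)=C+ev+h$. Every set onto which we project in (23) contains $F(S_e)$, so $S_e$ is Bregman quasi-nonexpansive by (5).

Both mappings reproduce all the answers given above. Hence the method has the same outputs for $S_0$ and $S_1$. By (22), these outputs cannot converge weakly to the required point for both mappings. Thus (iv) fails.

Finally, suppose that $C$ is bounded. We check that $S_e$ is uniformly asymptotically regular. If $y\in G+h$, then $S_e^2y=S_ey$.

If $y\notin G+h$, then $S_ey$ is a boundary point of $G_{l(y)}$. Indeed, at an interior point the optimality condition would give $\nabla f(S_ey)=\nabla f(y)$, and hence $S_ey=y$. It follows that $S_ey\notin G+h$ and $l(S_ey)=l(y)+1$.

Therefore, for $m\ge1$, the point $w=S_e^my$ lies in $G_l$ for an index $l\ge m$ with $S_ew=\operatorname{proj}^f_{G_{l+1}}w$. There is $w'\in G_{l+1}$ with $\|w'-w\|\le2/m$. If $L$ bounds $\|\nabla f\|_*$ on the bounded set $G_1$, then
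$$
D_f(S_ew,w)\le D_f(w',w)\le 4L/m .
$$
This bound is independent of $y$, and $w\in G_1$. By (P2), $\sup_{y\in E}\|S_e^{m+1}y-S_e^my\|\to0$. ∎

**Remark 10.** The extension in Corollary 7 is strict, and scheme (2) does not achieve it. Let $E=\mathbb R$, $f(y)=y^2/2$, $K=[-1,2]$, and $g=0$. Define
$$
Ty=\begin{cases}y,&-1\le y\le0,\\ 0,&0<y<1,\\ 2,&y=1,\\ (y+1)/2,&1<y\le2.\end{cases}
$$
Then $F(T)=[-1,0]$ and $T^m1=1+2^{1-m}$. The mapping is uniformly asymptotically regular and Bregman asymptotically quasi-nonexpansive, with $k_m=(1+2^{1-m})^2$. It is neither quasi-nonexpansive nor fixed-point closed.

Take $T_i=T$ and $x=1$. Since $D_f(1,T^n1)=2^{1-2n}\le2(k_n-1)$, scheme (2) gives $x_n=1$ for every $n$. By contrast, (19) converges to $0$. No pair $(1,m)$ is $\delta$-admissible for $\delta\le1$, so the shift along the orbit in Lemma 1 is needed here.

**Remark 11.** Scheme (19) uses exact values of the mappings and the data in (6). The number of evaluations in a probe is finite, but in general we give no a priori bound for it. For a Bregman quasi-nonexpansive mapping, one can take $j=0$ and $m=1$ in Lemma 1, and the $n$th step then needs at most $2n$ evaluations. The negative part of Theorem 9 concerns deterministic methods only.
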